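# Optimal Dynamic Funding When Only the Companies Know Their Default Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Ayesta, Erausquin, Ferreira and Jacko found the index policy that best shares an expected budget among companies whose ratings, Good or Bad, are observed. We ask what should be done when each company alone observes its rating, may lie about it, and cannot be charged for support. We assume that the decision maker can commit, that all moves between the two ratings are possible, that ratings are persistent under funding, that companies prefer being Good, and that funding benefits both ratings and the Bad one at least as much. We prove that a separate credit line for each company is optimal among all dynamic mechanisms. Opening balances are set by an index that is a weighted mean of the two Whittle indices of the observed model. For a company whose initial rating is uncertain, we find the exact spending level up to which private information costs nothing. Above it, every optimal mechanism awards a lifelong subsidy with positive probability. The result extends a theorem of Guo and Hörner from exogenous private information to private information that the allocation itself changes.

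**Keywords:** Markov Decision Processes, Restless Bandits, Default Risk Management, Mechanism Design without Transfers.

## 1 Introduction

An institution that supports companies in difficulty usually knows less about their condition than they do. Ayesta et al. [1] model such an institution as the controller of a restless bandit [11]. Each company is Good, Bad or in default, and a grant improves its transition probabilities. Their optimal policy ranks a company higher when it is Bad than when it is Good. But a Good company also gains from a grant, so if ratings are self-reported it will claim to be Bad. This paper determines the best that the institution can then do.

The literature on restless bandits, surveyed in [8], includes models with hidden states [7], where the state must be inferred and there is no informed party to ask. When payments are allowed, informed parties can be induced to report a controlled Markov state [3, 10], and contracts can induce the monitoring of defaultable loans [9]. Payments are unnatural here, since charging for a rescue undoes it. Without payments, reports can be disciplined by linking decisions, which is asymptotically efficient for independent valuations [6, 2]. Short-horizon problems can be solved numerically [12].

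The closest work is that of Guo and Hörner [5]. They solve exactly the repeated allocation of a good, without money, to one agent whose valuation follows an exogenous, persistent two-state Markov chain. Their mechanism entitles the agent to claim a number of consecutive units. It adjusts this number so that the low type is willing to wait, and in the long run the agent receives either everything or nothing. The form of our credit line is their idea. The description of a mechanism by one continuation payoff per type goes back to [4].

In [5] the allocation has no effect on future types, so the value of a fixed schedule is a sum of separate contributions from each period. In default prevention, changing future types is the whole purpose of a grant. A lie alters the company's later ratings and its lifetime, and schedules are valued by products of matrices that need not commute. We show that the condition used in [1] to order the two indices also controls these products, provided ratings are persistent under funding. To our knowledge, this is the first exact optimal mechanism without transfers for a restless bandit with privately observed, action-dependent states.

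Section 2 describes the model. Section 3 states the assumptions and the results: a credit line minimises both kinds of funding error at a given payoff to the company, and an index determines the opening balances. Section 4 discusses the index and an example. The proofs are in the Appendices.

## 2 Problem and model description

There are $K$ companies, and the discount factor is $0<\beta<1$. We omit the company subscript $k$ when possible.

The dynamics are those of [1]. The state $X(t)$ is $G$ (Good), $B$ (Bad) or $D$ (default, absorbing). Action $a(t)=1$ is a grant of size $w>0$, and $a(t)=0$ is no grant. Under action $a$, moves between the two live ratings follow

$$Q_a=\begin{pmatrix}p^a_{G,G}&p^a_{G,B}\\ p^a_{B,G}&p^a_{B,B}\end{pmatrix}.$$

We write $p^a_m$ for row $m$ of $Q_a$. A Good company cannot default in one step. A Bad one defaults with probability $d>0$ without a grant and $\mu d$ with a grant, where $0<\mu<1$. A default costs the economy $c>0$. The initial rating has distribution $\pi=(\pi_G,\pi_B)$. Companies start independently and, given the actions, move independently.

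We add two ingredients.

- **Information.** Default is public. The ratings $G$ and $B$ are seen only by the company.
- **Preferences.** A company with rating $m$ earns $u^a_m$ in a period with action $a$, and nothing after default. For instance, $u^a_m=1$ describes a company that only wants to survive, and $u^a_m=a$ describes one that only wants grants.

All parameters are known. Let $\tau$ be the first period in state $D$. The reward of the economy, the spending and the company's payoff are

$$R=-c\,\mathbb E\beta^{\tau-1},\qquad W=w\,\mathbb E\sum_{t<\tau}\beta^ta(t),\qquad Y=\mathbb E\sum_{t<\tau}\beta^tu^{a(t)}_{X(t)}.$$

The first two are the quantities used in [1]. We also count two kinds of error, *waste* and *neglect*:

$$E^+=\mathbb E\sum_t\beta^t\mathbf 1\{X(t)=G,\ a(t)=1\},\qquad E^-=\mathbb E\sum_t\beta^t\mathbf 1\{X(t)=B,\ a(t)=0\}.$$

### 2.1 Optimization problem

The decision maker commits to a *mechanism*. In each period, every live company sends a message from a finite set. The mechanism then chooses the grants and may send signals from finite sets. Its choices may be random, and may depend on all messages, grants, signals and defaults so far. It may begin with a lottery. No other payments are possible.

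Each company maximises its own $Y_k$. As usual, the decision maker selects the equilibrium, so an indifferent company follows her recommendation. Given a budget $\overline W>0$, the problem is

$$\max\ \sum_kR_k\quad\text{subject to}\quad\sum_kW_k\le\overline W, \tag{1}$$

over all mechanisms and their Bayes–Nash equilibria. As in [1], the budget holds in expectation.

A mechanism for a single company, together with an optimal strategy of that company, is called a *scheme*.

## 3 Dynamic optimal mechanism

Put $\Delta_m=p^1_{m,G}-p^0_{m,G}$. We assume the following for every company.

- **(A1)** All entries of $Q_0$ and $Q_1$ are positive.
- **(A2)** $0\le\Delta_G\le\Delta_B$.
- **(A3)** $\det Q_1\ge0$.
- **(A4)** $u^a_G\ge u^a_B\ge0$ for $a=0,1$, and $0\le u^1_G-u^0_G\le u^1_B-u^0_B$. Moreover, $u^1_G>u^0_G$ or $\Delta_Gu^0_G>0$.

**Remark 1.** (A2) is condition (7) of [1], in the case where grants help. (A3) says that, among funded companies that survive a period, those that were Good are at least as likely to be Good as those that were Bad. The last part of (A4) says that a Good company has a reason to ask for a grant.

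Vectors have coordinates $(G,B)$. Define $T_ax=u^a+\beta Q_ax$, and let $y^a$ be the fixed point of $T_a$. Thus $y^0$ is the payoff from never being funded, and $y^1$ is the payoff from always being funded. For integer $n\ge0$, let

$$y(n)=T_1^{\,n}y^0 \tag{2}$$

be the payoff from $n$ consecutive grants followed by none. Interpolate linearly between integers, and put $y(\infty)=y^1$. Both coordinates of $y(n)$ are continuous and strictly increasing on $[0,\infty]$ (see the Appendix). We can therefore define $\bar n\in(0,\infty)$ and an increasing bijection $\psi:[0,\bar n]\to[0,\infty]$ by

$$y_G(\bar n)=(T_0y^1)_G,\qquad \big(T_0\,y(\psi(n))\big)_G=y_G(n). \tag{3}$$

**The credit line.** The company holds a balance $n\in[0,\infty]$. In each period it either draws or waits.

1. If it **draws**, it is funded with probability $\min(n,1)$, and its balance becomes $\max(n-1,0)$.
2. If it **waits** and $n<\bar n$, it is not funded, and its balance becomes $\psi(n)$.
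3. If it **waits** and $n\ge\bar n$, its balance becomes $\infty$, and it is funded in the current period with probability
$$q(n)=\frac{y_G(n)-y_G(\bar n)}{y^1_G-y_G(\bar n)}.$$

**Proposition 3.1.** *Assume (A1)–(A4). Under the credit line it is optimal for the company to draw when Bad and to wait when Good. Its payoff from balance $n$ and rating $m$ is $y_m(n)$.*

*Proof.* See Appendix A. □

From now on, a credit line is understood to be used in this way. We write $R(n)$, $W(n)$, $Y(n)$ and $E^\pm(n)$ for its performance with opening balance $n$.

**Theorem 3.2 (Optimality of credit lines).** *Assume (A1)–(A4). For every scheme there is a unique $n\in[0,\infty]$ with $Y(n)=Y$, and it satisfies*

$$E^+(n)\le E^+,\qquad E^-(n)\le E^-.$$

*Either both inequalities are strict or both are equalities. In the second case, the scheme almost surely follows any grant to a Good company with a grant in every later period until default.*

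It remains to choose the opening balances. We use three benchmarks from the observed model, marked by superscripts: never fund ($0$), fund exactly when Bad ($*$), and always fund ($1$). The Whittle indices (12) and (10) of [1] are the ratios

$$\nu_B=\frac{R^*-R^0}{W^*},\qquad \nu_G=\frac{R^1-R^*}{W^1-W^*}. \tag{4}$$

Define also the positive numbers

$$\kappa_B=\frac{W^*}{Y^*-Y^0},\qquad \kappa_G=\frac{W^1-W^*}{Y^1-Y^*}.$$

Let $r(n)=y_G'(n)/y_B'(n)$, using right derivatives. For a pair of functions $\omega=(\omega_G,\omega_B)$ on $[0,\infty)$ and nonnegative weights $p\neq0$, write

$$\langle\omega\rangle_p(n)=\frac{p_G\,r(n)\,\omega_G(n)+p_B\,\omega_B(n)}{p_G\,r(n)+p_B}.$$

Let $\omega$ be the unique bounded solution (Lemma B.1) of

$$\omega_B(n)=\begin{cases}0,&n<1,\\ \langle\omega\rangle_{p^1_B}(n-1),&n\ge1,\end{cases}\qquad \omega_G(n)=\begin{cases}\langle\omega\rangle_{p^0_G}(\psi(n)),&n<\bar n,\\ 1,&n\ge\bar n.\end{cases} \tag{5}$$

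These are gambler's-ruin equations for the balance, with transition probabilities reweighted by $r$. With $\Omega(n)=\langle\omega\rangle_\pi(n)$, the *index of balance $n$* is

$$\nu(n)=\frac{\Omega(n)\,\kappa_G\,\nu_G+(1-\Omega(n))\,\kappa_B\,\nu_B}{\Omega(n)\,\kappa_G+(1-\Omega(n))\,\kappa_B}. \tag{6}$$

**Theorem 3.3 (Index rule).** *Assume (A1)–(A4) for every company.*

1. *The index $\nu(n)$ is nonincreasing, with values in $[\nu_G,\nu_B]$. The spending $W(n)$ increases strictly and continuously from $0$ to $W^1$, and $dR(n)=\nu(n)\,dW(n)$.*
2. *For every scheme, some credit line has the same spending and at least the same reward.*
3. *If $\overline W\ge\sum_kW_k^1$, infinite balances solve (1). Otherwise there are $\nu\ge0$ and balances $n_k$ such that*
$$\sum_kW_k(n_k)=\overline W,\qquad \nu_k(n)\ge\nu\ \text{ for }n<n_k,\qquad \nu_k(n)\le\nu\ \text{ for }n>n_k.$$
*Separate credit lines with any such opening balances solve (1).*

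*Proof of Theorems 3.2 and 3.3.* See Appendices B and C. □

The decision maker can therefore act in three steps.

1. Compute the index function (6) of each company.
2. Hand out opening balance in decreasing order of index, until expected spending reaches the budget.
3. Let every company run its own credit line.

Nothing is gained by making one company's grants depend on the reports of another.

Finally, we compare with the observed model. Let $f=\beta p^0_{G,B}/(1-\beta p^0_{G,G})$ be the discounted hitting probability in (8) of [1], and define

$$\underline n=\inf\big\{n>0:\ y_G(n)-y^0_G>f\,\big(y_B(n)-y^0_B\big)\big\}. \tag{7}$$

**Corollary 3.4.** *Assume (A1)–(A4) and $0<\pi_B<1$. Fix a spending level $W\in[0,W^1]$ for one company.*

1. *The best reward with private ratings equals the best reward with observed ratings if and only if $W\le W(\underline n)$ or $W=W^1$. Moreover,*
$$\frac{W(\underline n)}{W^*}=\frac{Y(\underline n)-Y^0}{Y^*-Y^0}<1.$$
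2. *If $W>W(\underline n)$, every scheme that is optimal at spending $W$ reaches, with positive probability, a history after which the company is funded in every period until default, whatever its rating.*

*Proof.* See Appendix C. □

## 4 Discussion

### 4.1 Dependence on the company's motives

If the company only wants to survive, $Y$ is an increasing affine function of $R$, and (6) is a harmonic mean:

$$\frac1{\nu(n)}=\frac{\Omega(n)}{\nu_G}+\frac{1-\Omega(n)}{\nu_B}.$$

By Proposition 3.1, the credit line then has the same default cost as funding blindly for $n$ periods. The whole benefit of listening to the company is a saving in money.

If the company only wants grants, $Y$ is proportional to $W$, and (6) is an arithmetic mean:

$$\nu(n)=\Omega(n)\nu_G+(1-\Omega(n))\nu_B.$$

The credit line then spends as much as the blind programme, and the whole benefit is a lower default cost. In this case $r(0)=1>f$, so $\underline n=0$. With an uncertain initial rating, private information is then costly at every spending level strictly between $0$ and $W^1$.

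### 4.2 A numerical example

Table 1 of [1] has

$$Q_0=\begin{pmatrix}0.5&0.5\\0.1&0.2\end{pmatrix},\qquad Q_1=\begin{pmatrix}0.6&0.4\\0.25&0.2\end{pmatrix},$$

which satisfy (A1)–(A3). Take $\beta=0.9$ and a company that only wants to survive. Then $\underline n\approx2.64$ and $\bar n\approx5.52$.

| Balance $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Balance $\psi(n)$ after waiting | 0.55 | 1.76 | 3.28 | 5.28 | 8.94 |

Small balances shrink when unused. A Good company still waits, because it wants to keep its few grants for the time when it is Bad. Large balances must grow to make waiting acceptable, and a long enough Good spell turns them into a lifelong subsidy.

Here $W(\underline n)/W^*\approx0.87$. Private information costs nothing until spending reaches about 87% of the amount needed to fund every Bad period.

### 4.3 Scope of the result

The proofs of Proposition 3.1 and Theorem 3.2 also apply when $d=0$, $Q_0=Q_1$ and $u^1_G>u^0_G$. This is the exogenous setting of [5], and the numbers $s_0,s_1$ of Appendix A then both equal 1.

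We make no claim when (A2) or (A3) fails, when there are more than two live ratings, or when the budget must hold on every sample path.

## References

[1] U. Ayesta, M. Erausquin, E. Ferreira and P. Jacko. Optimal Dynamic Resource Allocation to Prevent Defaults. HAL preprint hal-01300681, 2016.

[2] S.R. Balseiro, H. Gurkan and P. Sun. Multiagent Mechanism Design Without Money. *Operations Research*, 67:1417–1436, 2019.

[3] D. Bergemann and J. Välimäki. The Dynamic Pivot Mechanism. *Econometrica*, 78:771–789, 2010.

[4] A. Fernandes and C. Phelan. A Recursive Formulation for Repeated Agency with History Dependence. *Journal of Economic Theory*, 91:223–247, 2000.

[5] Y. Guo and J. Hörner. Dynamic Allocation without Money. Working paper, Toulouse School of Economics, 2020.

[6] M.O. Jackson and H.F. Sonnenschein. Overcoming Incentive Constraints by Linking Decisions. *Econometrica*, 75:241–257, 2007.

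[7] R. Meshram, D. Manjunath and A. Gopalan. On the Whittle Index for Restless Multi-armed Hidden Markov Bandits. arXiv:1603.04739.

[8] J. Niño-Mora. Markovian Restless Bandits and Index Policies: A Review. arXiv:2601.13045.

[9] H. Pagès and D. Possamaï. A Mathematical Treatment of Bank Monitoring Incentives. arXiv:1202.2076.

[10] A. Pavan, I. Segal and J. Toikka. Dynamic Mechanism Design: A Myersonian Approach. *Econometrica*, 82:601–653, 2014.

[11] P. Whittle. Restless Bandits: Activity Allocation in a Changing World. *Journal of Applied Probability*, 25A:287–298, 1988.

[12] H. Zhang and V. Conitzer. Automated Dynamic Mechanism Design. *Advances in Neural Information Processing Systems*, 34, 2021.

## Appendix: Notation and preliminary facts

For any vector $x$,

$$(Q_1-Q_0)x=\big(\Delta_G(x_G-x_B),\ \ \Delta_B(x_G-x_B)+(1-\mu)d\,x_B\big). \tag{8}$$

Suppose $v_G\ge v_B\ge0$ and $x=(I-\beta Q_a)^{-1}v$. Then $x\ge0$ and $x_G\le v_G/(1-\beta)$. The last inequality is strict if $v_G>0$, because default has positive probability. The first row of $x=v+\beta Q_ax$ reads

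$$\beta p^a_{G,B}(x_G-x_B)=v_G-(1-\beta)x_G.$$

Hence $x_G\ge x_B$, strictly if $v_G>0$. This applies to $y^a$, and to the discounted lifetimes $\ell^a=(I-\beta Q_a)^{-1}(1,1)$.

Put

$$e=T_1y^0-y^0=u^1-u^0+\beta(Q_1-Q_0)y^0,\qquad \bar e=y^1-T_0y^1=u^1-u^0+\beta(Q_1-Q_0)y^1.$$

By (8), (A2) and (A4),

$$0<e_G\le e_B,\qquad 0<\bar e_G\le\bar e_B.$$

From (2) we get $y(n+1)=T_1y(n)$ for all real $n\ge0$, and

$$y'(n)=(\beta Q_1)^{\lfloor n\rfloor}e>0.$$

In particular $y^0<y^1$, so $y^0_G<(T_0y^1)_G=y^1_G-\bar e_G<y^1_G$. This justifies (3).

We use the standard performance-difference identity. Let $Z$ be the expected discounted sum of per-period quantities $z^a_m$ before default. Let $\sigma$ be a stationary policy with value vector $v$, and put $\delta=z^1-z^0+\beta(Q_1-Q_0)v$. Telescoping $\beta^tv_{X(t)}$, with $v_D=0$, shows that every non-anticipating funding process satisfies

$$Z=\pi\cdot v+\mathbb E\sum_{t<\tau}\beta^t\,\delta_{X(t)}\big(a(t)-\sigma(X(t))\big). \tag{9}$$

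**Lemma 0.** *We have $Y^0<Y^*<Y^1$, $0<W^*<W^1$ and $0\le\nu_G<\nu_B$. Every funding process has $W\le W^1$.*

*Proof.* Apply (9) to $Y^*$, first with $\sigma\equiv0$ and then with $\sigma\equiv1$. The vectors $\delta$ are $e$ and $\bar e$, which gives $Y^0<Y^*<Y^1$.

Let $L=\mathbb E\sum_{t<\tau}\beta^t$, so that $R=-c/\beta+c(1-\beta)L/\beta$. Since $(Q_1-Q_0)\ell^1\ge0$, identity (9) gives $L\le L^1$. Hence $W\le wL\le wL^1=W^1$. Also $0<W^*<wL^*\le W^1$ and $\nu_G\ge0$.

Finally, $h=\beta(Q_1-Q_0)\ell^0$ satisfies $h_G<h_B$ by (8). Identity (9) with $\sigma\equiv0$ gives $L^*-L^0=h_BW^*/w$ and $L^1-L^0<h_BW^1/w$. Subtracting gives $\nu_G<\nu_B$. □

When $\sigma$ is the benchmark $*$, identity (9) reads

$$Z=Z^*+\delta_GE^+-\delta_BE^-. \tag{10}$$

Let $\xi^+$ be $E^+$ divided by its value under "always fund". Let $\xi^-$ be $E^-$ divided by its value under "never fund". Then, for $Z=R,W,Y$,

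$$Z=Z^*+\xi^+(Z^1-Z^*)-\xi^-(Z^*-Z^0). \tag{11}$$

## Appendix A: Proof of Proposition 3.1

Draw the $B$ coordinate horizontally and the $G$ coordinate vertically, so that the curve $n\mapsto y(n)$ has slope $r(n)$. Define

$$\mathcal F=\{(y_G(n_G),\,y_B(n_B)):\ 0\le n_B\le n_G\le\infty\}.$$

This is the part of the box $\{x:y^0\le x\le y^1\}$ lying on or above the curve. It is compact and closed under coordinatewise maxima.

**Lemma A.1.** *The slope $r$ is nondecreasing and bounded, and $\mathcal F$ is convex. Both $T_0$ and $T_1$ map $\mathcal F$ into itself. Also $(T_0y(n))_B\le y_B(n)$ for all $n$.*

*Proof.* The matrix $Q_a$ sends a positive vector of slope $s$ to one of slope

$$\rho_a(s)=\frac{p^a_{G,G}s+p^a_{G,B}}{p^a_{B,G}s+p^a_{B,B}}.$$

We have $\rho_a(s)\ge s$ exactly when

$$H_a(s):=p^a_{B,G}s+p^a_{B,B}-p^a_{G,G}-p^a_{G,B}/s\le0.$$

The function $H_a$ increases strictly to infinity, and $H_a(1)\le0$. So it has a unique zero $s_a\ge1$. For $s\ge1$, (A2) gives

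$$H_1(s)-H_0(s)=(s-1)(\Delta_B-\Delta_G/s)+(1-\mu)d\ge0.$$

Hence $s_1\le s_0$.

By (A3), $\rho_1$ is nondecreasing. We have $r(0)=e_G/e_B\le1\le s_1$. If $r(j)\le s_1$ for an integer $j$, then

$$r(j)\le\rho_1(r(j))=r(j+1)\le\rho_1(s_1)=s_1.$$

Thus $r$ is nondecreasing and at most $s_1$. The curve is therefore convex, and so is $\mathcal F$.

Each $T_a$ preserves order, with $T_ay^0\ge y^0$ and $T_ay^1\le y^1$. So it maps the box into itself.

Next we show that each $T_a$ maps the curve into $\mathcal F$. For $T_1$ this holds because $T_1y(n)=y(n+1)$. For $T_0$, the case $n=0$ is trivial. Let $n>0$ and $\eta=y(n)-y^0$. The slope $s$ of $\eta$ satisfies $s\le s_1\le s_0$. The vector $T_0y(n)-y^0=\beta Q_0\eta$ therefore has slope $\rho_0(s)\ge s$. Its $B$ coordinate is

$$\beta\eta_B(p^0_{B,G}s+p^0_{B,B})\le\beta\eta_B(p^0_{B,G}s_0+p^0_{B,B})=\beta\eta_B(p^0_{G,G}+p^0_{G,B}/s_0)\le\eta_B.$$

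This proves the last claim of the lemma. It also puts $T_0y(n)$ on or above the chord from $y^0$ to $y(n)$, hence in $\mathcal F$.

A general point of $\mathcal F$ is $x=y(n)+(t,0)$ with $t\ge0$. Then

$$T_ax=T_ay(n)+\beta t\,(p^a_{G,G},\,p^a_{B,G}).$$

The added vector has slope at least $s_1$. For $a=1$, this is because $p^1_{G,G}/p^1_{B,G}=\lim_{s\to\infty}\rho_1(s)\ge s_1$. For $a=0$, it follows from

$$p^0_{G,G}-s_1p^0_{B,G}=(p^1_{G,G}-s_1p^1_{B,G})+(s_1\Delta_B-\Delta_G)\ge0.$$

The curve has slope at most $s_1$, so $T_ax$ stays on or above it. Since $T_ax$ is in the box, it is in $\mathcal F$. □

*Proof of Proposition 3.1.* Suppose continuation payoffs are given by $y(\cdot)$. Drawing at balance $n$ yields the vector $y(n)$. Indeed, it yields $T_1y(n-1)$ if $n\ge1$, and $nT_1y^0+(1-n)T_0y^0$ if $n<1$.

Waiting yields $z=T_0y(\psi(n))$ if $n<\bar n$, and $z=q(n)T_1y^1+(1-q(n))T_0y^1$ otherwise. In both cases $z_G=y_G(n)$ by construction, and $z\in\mathcal F$ by Lemma A.1. The definition of $\mathcal F$ then gives $z_B\le y_B(n)$.

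So the bounded function $y(\cdot)$ solves the company's Bellman equation, and the maximum is attained by drawing in $B$ and waiting in $G$. □

**Lemma A.2.** *We have $\underline n<\bar n$ and $\psi(\underline n)=\underline n$. Moreover, $\psi(n)\le n$ for $n\le\underline n$, and $\psi(n)>n$ for $\underline n<n\le\bar n$.*

*Proof.* Put $\eta(n)=y(n)-y^0$. By (3), $\psi(n)-n$ has the sign of

$$y_G(n)-(T_0y(n))_G=(1-\beta p^0_{G,G})\big(\eta_G(n)-f\eta_B(n)\big).$$

This expression is continuous, zero at $0$, and positive at $\bar n$. The ratio $\eta_G(n)/\eta_B(n)$ is nondecreasing because the curve is convex. The claims now follow from (7). □

## Appendix B: Proof of Theorem 3.2

We first compute the waste of a credit line. We then show that it bounds the waste of every scheme from below.

**Lemma B.1.** *System (5) has a unique bounded solution. Both components are nondecreasing, $0\le\omega_B\le\omega_G\le1$, and $\omega_B<1$.*

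*Proof.* Let $\mathcal L$ be the set of pairs of nondecreasing functions that satisfy $0\le\omega_B\le\omega_G\le1$ and vanish on $[0,\underline n)$. For $\omega\in\mathcal L$, each average $\langle\omega\rangle_p$ lies between $\omega_B$ and $\omega_G$. It is nondecreasing, because both components are nondecreasing and so is the weight on the larger one.

Write $\Psi_B\omega$ and $\Psi_G\omega$ for the right-hand sides of (5). Both are nondecreasing and take values in $[0,1]$. By Lemma A.2, both vanish on $[0,\underline n)$. Hence

$$\omega\longmapsto\big(\max(\Psi_G\omega,\Psi_B\omega),\ \Psi_B\omega\big)$$

maps $\mathcal L$ into itself. This map preserves order and pointwise limits, so its iterates from $0$ increase to a fixed point $\omega\in\mathcal L$.

At this fixed point the maximum equals $\Psi_G\omega$. For $n<\underline n$, both terms vanish. For $n\ge\bar n$, we have $\Psi_G\omega(n)=1$. For $\underline n\le n<\bar n$, Lemma A.2 gives

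$$\Psi_G\omega(n)\ge\omega_B(\psi(n))\ge\omega_B(n)=\Psi_B\omega(n).$$

Thus $\omega$ solves (5). Induction on $\lfloor n\rfloor$ gives $\omega_B(n)<1$.

For uniqueness, read (5) as the equations of a Markov chain on pairs (balance, rating). It stops at $(n,B)$ if $n<1$, and at $(n,G)$ if $n\ge\bar n$. Since $r$ is bounded above and away from zero, each next rating has probability at least some $\varepsilon>0$. If the next balance is at least $\bar n$, one $G$ stops the chain. Otherwise, at most $\lceil\bar n\rceil$ consecutive $B$'s stop it. So the chain stops almost surely, and a bounded solution is determined by its boundary values. □

Let $C_m(n)$ be the waste of the credit line from balance $n$ and rating $m$. Put $S_av=(a,0)+\beta Q_av$. Then $C(0)=0$, and $N:=C(\infty)$ is the fixed point of $S_1$. Its second row gives $N_B\le N_G$, so

$$\lambda:=\frac{(N-S_0N)_G}{\bar e_G}=\frac{1+\beta\Delta_G(N_G-N_B)}{\bar e_G}>0.$$

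**Lemma B.2.** *For $m\in\{G,B\}$ and $n\in[0,\infty]$,*

$$C_m(n)=\lambda\int_0^n\omega_m(s)\,y_m'(s)\,ds.$$

*Proof.* By the contraction principle, $C$ is the only bounded function with $C(0)=0$ and $C(\infty)=N$ that satisfies

$$C_B(n)=\begin{cases}0,&n\le1,\\ (S_1C(n-1))_B,&n\ge1,\end{cases}\qquad C_G(n)=\begin{cases}(S_0C(\psi(n)))_G,&n\le\bar n,\\ (S_0C(\infty))_G+q(n)\lambda\bar e_G,&n\ge\bar n.\end{cases} \tag{12}$$

Let $\hat C$ denote the integral in the statement. It is bounded and continuous on $[0,\infty]$. Almost everywhere,

$$y_B'(n)=\beta\,(Q_1y'(n-1))_B\quad(n>1),\qquad y_G'(n)=\beta\,(Q_0y'(\psi(n)))_G\,\psi'(n)\quad(n<\bar n).$$

Multiplying (5) by these identities gives

$$\hat C_B'(n)=\beta\,(Q_1\hat C'(n-1))_B,\qquad \hat C_G'(n)=\beta\,(Q_0\hat C'(\psi(n)))_G\,\psi'(n)$$

on the same ranges. The function $\psi$ is piecewise linear on compact subsets of $[0,\bar n)$, so we may integrate. Using also $\omega_B=0$ on $[0,1)$ and $\omega_G=1$ on $[\bar n,\infty)$, we find that $\hat C$ satisfies all four equations in (12).

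Taking $n=\infty$ in them shows that $v=\hat C(\infty)-N$ satisfies $v_B=\beta(Q_1v)_B$ and $v_G=\beta(Q_0v)_G$. Hence $v=0$, and $\hat C=C$. □

Define $\gamma_m$ on $[y^0_m,y^1_m]$ by $\gamma_m(y_m(n))=C_m(n)$. By Lemmas B.1 and B.2, $\gamma_m$ is convex. Write $\gamma(x)=(\gamma_G(x_G),\gamma_B(x_B))$.

**Lemma B.3.** *Let $x\in\mathcal F$, and let $p\ne0$ be nonnegative weights. There is a unique $n$ with $p\cdot y(n)=p\cdot x$, and it satisfies $p\cdot\gamma(x)\ge p\cdot C(n)$.*

*Proof.* Write $x=(y_G(n_G),y_B(n_B))$ with $n_B\le n_G$. The function $p\cdot y(\cdot)$ is continuous and strictly increasing, so $n$ exists, is unique, and lies in $[n_B,n_G]$. It satisfies

$$p_G\int_n^{n_G}y_G'=p_B\int_{n_B}^ny_B'.$$

By Lemma B.2,

$$p\cdot\gamma(x)-p\cdot C(n)=\lambda\Big(p_G\int_n^{n_G}\omega_G\,y_G'-p_B\int_{n_B}^n\omega_B\,y_B'\Big).$$

This is nonnegative, because $\omega_G(s)\ge\omega_B(s')$ whenever $s\ge s'$. □

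**Lemma B.4.** *For $x\in\mathcal F$, $a\in\{0,1\}$ and $m\in\{G,B\}$,*

$$(S_a\gamma(x))_m\ge\gamma_m\big((T_ax)_m\big). \tag{13}$$

*For $(a,m)=(1,G)$, the inequality is strict unless $x=y^1$.*

*Proof.* Apply Lemma B.3 with $p=p^a_m$. Replacing $x$ by $y(n)$ leaves the right side of (13) unchanged and does not increase the left side. By (A1), $n=\infty$ only if $x=y^1$. So we may assume $x=y(n)$.

For $(a,m)=(1,B)$ and $(a,m)=(0,G)$, equality holds by (12). In the second case we use that $\psi$ maps onto $[0,\infty]$.

For the other two cases, let $I\subseteq[0,\infty]$ be a nondegenerate interval, and define the chord slopes

$$\sigma_m(I)=\lambda\,\frac{\int_I\omega_m\,y_m'}{\int_Iy_m'}.$$

Then

$$\sigma_G(I)\ \ge\ \lambda\,\frac{\int_I\omega_B\,r\,y_B'}{\int_Ir\,y_B'}\ \ge\ \sigma_B(I). \tag{14}$$

The first step uses $\omega_G\ge\omega_B$. The second is Chebyshev's integral inequality for the nondecreasing functions $\omega_B$ and $r$. The first step is strict if $I$ is unbounded, because $\omega_G=1>\omega_B$ on $[\bar n,\infty)$.

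*Case $(0,B)$.* If $n=0$, both sides of (13) vanish. Otherwise take $I=[0,n]$. Then (14) gives $C(n)\ge\sigma_B(I)\,(y(n)-y^0)$ in both coordinates. Applying $\beta Q_0$,

$$(S_0C(n))_B\ \ge\ \sigma_B(I)\big((T_0y(n))_B-y_B^0\big)\ \ge\ \gamma_B\big((T_0y(n))_B\big).$$

The last step holds because the convex function $\gamma_B$ lies below its chord on $[y^0_B,y_B(n)]$. That interval contains $(T_0y(n))_B$ by Lemma A.1.

*Case $(1,G)$.* If $n=\infty$, equality holds. Otherwise take $I=[n,\infty]$. Then (14) gives $N-C(n)\le\sigma_G(I)\,(y^1-y(n))$, strictly in the $B$ coordinate. Applying $\beta Q_1$,

$$N_G-(S_1C(n))_G\ <\ \sigma_G(I)\big(y^1_G-y_G(n+1)\big)\ \le\ N_G-C_G(n+1).$$

The last step is the convexity of $\gamma_G$. Since $C_G(n+1)=\gamma_G((T_1y(n))_G)$, this is (13) with strict inequality. □

*Proof of Theorem 3.2.* Fix a scheme. Let $h$ be a history of messages, grants and signals at the start of a period. Let $V_m(h)$ be the company's optimal continuation payoff if its current rating is $m$. Past ratings do not affect this value, and

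$$V_m(h)=\max_{\text{message}}\ \mathbb E\big[(T_aV(h'))_m\big]. \tag{15}$$

The expectation is over the action $a$ and the next history $h'$. Given $h$ and the message, their law does not depend on $m$.

Iterate (15) from the constant function $y^0$. The set $\mathcal F$ is closed under $T_0$, $T_1$, averages and coordinatewise maxima, so every iterate takes values in $\mathcal F$. The iterates converge to $V$, so $V(h)\in\mathcal F$ for every $h$.

Let $h_t$ be the history at time $t$, and let $\mathcal G_t$ record $h_t$ and $X(0),\dots,X(t)$. Put $\Gamma_t=\gamma_m(V_m(h_t))$ if $X(t)=m\in\{G,B\}$, and $\Gamma_t=0$ after default. The company's strategy is optimal, so almost surely its messages attain the maximum in (15). On the event $X(t)=m$, Lemma B.4 and Jensen's inequality give

$$\begin{aligned}\mathbb E\big[a(t)\mathbf 1\{m=G\}+\beta\Gamma_{t+1}\mid\mathcal G_t\big]&=\mathbb E\big[(S_{a(t)}\gamma(V(h_{t+1})))_m\mid\mathcal G_t\big]\\&\ge\mathbb E\big[\gamma_m\big((T_{a(t)}V(h_{t+1}))_m\big)\mid\mathcal G_t\big]\ \ge\ \Gamma_t.\end{aligned} \tag{16}$$

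Multiply by $\beta^t$, take expectations and sum over $t$. Since $\Gamma_t$ is bounded, we obtain $E^+\ge\mathbb E\Gamma_0$.

Let $x=\mathbb EV(h_0)\in\mathcal F$, the average over the initial lottery. Then $Y=\pi\cdot x$. Jensen's inequality and Lemma B.3 give a unique $n$ with $Y(n)=Y$, and

$$E^+\ge\mathbb E\Gamma_0\ge\pi\cdot\gamma(x)\ge\pi\cdot C(n)=E^+(n).$$

Since the two payoffs agree, (11) yields

$$(\xi^+-\xi^+(n))(Y^1-Y^*)=(\xi^--\xi^-(n))(Y^*-Y^0).$$

By Lemma 0, $E^--E^-(n)$ is therefore a positive multiple of $E^+-E^+(n)$.

Finally, suppose $E^+=E^+(n)$. Then (16) is almost surely an equality for every $t$. By the strict part of Lemma B.4, $V(h_{t+1})=y^1$ almost surely on the event $\{X(t)=G,\ a(t)=1\}$. By (9) with $\sigma\equiv1$, and because $\bar e>0$, the continuation payoff $y^1$ is attained only if the company is almost surely funded in every remaining live period. □

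## Appendix C: Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3, part 1.* Apply (10) with $Z=Y$ and initial rating $G$ to two processes: "always fund", and "skip the first period, then always fund". Neither has any neglect. Their payoffs differ by $\bar e_G$, and their wastes differ by $\lambda\bar e_G$. Hence $\delta_G=1/\lambda$. For any $\pi$, Lemma B.2 now gives

$$\xi^+(n)\,(Y^1-Y^*)=\frac{E^+(n)}{\lambda}=\int_0^n\Omega(s)\,Y'(s)\,ds.$$

By (11), the derivative of $\xi^-(n)(Y^*-Y^0)$ is therefore $-(1-\Omega)Y'$. Applying (11) to $W$ and $R$, we see that both are absolutely continuous in $n$, with

$$W'=\big(\Omega\kappa_G+(1-\Omega)\kappa_B\big)Y'>0,\qquad R'=\big(\Omega\kappa_G\nu_G+(1-\Omega)\kappa_B\nu_B\big)Y'$$

almost everywhere. So $dR=\nu(n)\,dW$. The function $\Omega$ is nondecreasing with values in $[0,1]$, and $\nu_G<\nu_B$. Hence $\nu(n)$ is nonincreasing with values in $[\nu_G,\nu_B]$. Balances $0$ and $\infty$ give the benchmarks $0$ and $1$.

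*Part 2.* By (4) and (11), every funding process satisfies

$$R-\nu W=R^*-\nu W^*-(\nu-\nu_G)(W^1-W^*)\,\xi^+-(\nu_B-\nu)\,W^*\,\xi^-. \tag{17}$$

Given a scheme, take $n$ from Theorem 3.2. Then

$$R(n)-\nu W(n)\ge R-\nu W\qquad\text{for }\nu=\nu_G\text{ and for }\nu=\nu_B. \tag{18}$$

By Lemma 0 and part 1, there is $n'$ with $W(n')=W$. If $n'\ge n$, part 1 and (18) give

$$R(n')\ge R(n)+\nu_G\,(W-W(n))\ge R.$$

If $n'<n$, the same holds with $\nu_B$ in place of $\nu_G$.

If the inequalities of Theorem 3.2 are strict, so are both inequalities in (18), and then $R(n')>R$. Thus a scheme that is optimal for its spending level is in the equality case of Theorem 3.2.

*Part 3.* Fix a joint mechanism, an equilibrium and a company $k$. The probability of a history in which $k$ is alive is a product of two factors. The first consists of $k$'s rating probabilities and message choices. The second consists of the choices of the mechanism and the moves of the other companies. It depends on $k$'s messages but not on $k$'s ratings.

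Consequently, the conditional law of $k$'s next grant and next observations depends only on its messages so far and on its past grants and observations. These laws define a single-company mechanism, in which $k$'s equilibrium strategy is optimal. By part 2, it can be replaced by a credit line with the same spending and no smaller reward. Doing so for every $k$ reduces (1) to the choice of opening balances.

By part 1, $R_k$ is a concave, nondecreasing, Lipschitz function of $W_k\in[0,W_k^1]$. If $\overline W\ge\sum_kW_k^1$, infinite balances are optimal. Otherwise this concave programme has a solution that exhausts the budget, together with a Lagrange multiplier $\nu\ge0$. Conversely, balances that exhaust the budget and maximise each $R_k(n)-\nu W_k(n)$ are optimal. Since $dR_k=\nu_k(n)\,dW_k$ and $\nu_k$ is nonincreasing, this maximisation is equivalent to the stated index inequalities. □

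*Proof of Corollary 3.4.* With observed ratings, (17) at $\nu_B$ and at $\nu_G$ bounds the reward at spending $W$ by

$$R^*+\min\{\nu_B(W-W^*),\ \nu_G(W-W^*)\}.$$

A lottery between two adjacent benchmarks attains this bound. With private ratings, the best reward is $R(n)$, where $W(n)=W$. By (17), the difference between the two is

$$(\nu_B-\nu_G)\,\min\{(W^1-W^*)\,\xi^+(n),\ W^*\,\xi^-(n)\}.$$

It vanishes exactly when the credit line has no waste or no neglect.

If $n<\infty$, a long enough initial run of $B$'s exhausts the balance and causes neglect. Such a run has positive probability. So $\xi^-(n)=0$ exactly when $n=\infty$.

If $n\le\underline n$, Lemma A.2 keeps the balance in $[0,\underline n]$ forever, so there is no waste. If $n>\underline n$, a run of $G$'s brings the balance to at least $\bar n$ in finitely many periods. This is because $\psi$ is continuous and $\psi(s)>s$ on $(\underline n,\bar n]$. Two further Good periods then produce waste. So $\xi^+(n)=0$ exactly when $n\le\underline n$.

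At $n=\underline n$, identity (11) gives

$$\frac{W(\underline n)}{W^*}=1-\xi^-(\underline n)=\frac{Y(\underline n)-Y^0}{Y^*-Y^0}<1.$$

This proves part 1.

For part 2, a scheme that is optimal at spending $W$ is in the equality case of Theorem 3.2. It therefore has the same errors as some credit line $n$, and by (11) the same spending. If $W>W(\underline n)$, then $n>\underline n$, so the scheme funds a Good company with positive probability. By Theorem 3.2, it then funds that company until default. □
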